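# The price of memory in a memory gradient method without line search for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory gradient method of Narushima and Yabe (2006) combines the gradient with the last $m$ search directions. Narushima (2006) proved its global convergence with the step size of Sun and Zhang (2001). We ask what the memory costs in the worst case. For a convex function with an $L$-Lipschitz gradient and a minimizer $x^*$, and for step sizes in the range of Sun and Zhang, we prove that the error after $N$ iterations is
$$O\big(\min\{m,N\}^{1-1/\sqrt2}\,L\|x_0-x^*\|^2/N\big).$$
The constant does not depend on the dimension, and level sets may be unbounded. The bound remains valid when the equal weights $1/m$ of the method are replaced by arbitrary convex weights, and for this family the exponent $1-1/\sqrt2$ cannot be lowered. For equal weights we prove that a positive power of $m$ is still necessary, but we do not determine that power. Both lower bounds are worst cases over the admissible parameters.

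*AMS Mathematics Subject Classification.* 90C25, 90C30, 90C60, 65K05.

*Key words and phrases.* Convex optimization, memory gradient method, Sun–Zhang step size, worst-case complexity.

## §1. Introduction

Let $f:\mathbf R^n\to\mathbf R$ have an $L$-Lipschitz gradient $g$, and write $g_k=g(x_k)$. To minimize $f$ without line search, Sun and Zhang [14] use the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k=-\delta\,\frac{g_k^Td_k}{d_k^TQ_kd_k},\tag{1.1}$$
where $\delta>0$ and $Q_k$ is symmetric positive definite.

Memory gradient methods, which go back to Miele and Cantrell [9] and Cragg and Levy [3], build $d_k$ from earlier directions. We study the directions
$$d_k=-\gamma_kg_k+\sum_{i=1}^{m_k}\omega_{ki}\|g_k\|^2\psi_{ki}^\dagger\,d_{k-i},\qquad m_k=\min\{m,k\}.\tag{1.2}$$
Here $\gamma_k>0$, $\psi^\dagger=1/\psi$ for $\psi\ne0$, $0^\dagger=0$, and
$$\gamma_k\psi_{ki}\ge g_k^Td_{k-i}+\|g_k\|\|d_{k-i}\|,\tag{1.3}$$
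with strict inequality for $i=1$. For each $k\ge1$ the weights $\omega_{ki}$ are nonnegative and sum to one. The *equal weights* $\omega_{ki}=1/m_k$ give the method of Narushima and Yabe [12]. Narushima [11] showed that their directions lie within $45^\circ$ of $-g_k$, and deduced that $\liminf\|g_k\|=0$ under (1.1) for small $\delta$. His theorem requires $f$ to be bounded below, but allows unbounded level sets.

On a convex function, steepest descent has error $O(L\|x_0-x^*\|^2/N)$ whatever the level sets are, because it never moves away from a minimizer. An old direction can point away from a minimizer. Moreover, (1.3) allows its coefficient to be arbitrarily large when it is nearly parallel to $-g_k$. Does the guarantee of steepest descent survive, and how does it depend on $m$?

The earlier results that we know do not answer this question.

- For strongly convex functions, an angle bound gives sharp linear rates (de Klerk, Glineur and Taylor [5]). Das Gupta et al. [4] analyze conjugate gradient methods in this way.
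- For convex functions, the usual $O(1/N)$ argument for inexact directions involves the size of a level set; see the discussion by Berahas, Cao and Scheinberg [1, §3.9]. Vernimmen and Glineur [17] bound the gradient norm instead, and Vasin et al. [16] regularize the objective.
- Ghadimi, Feyzmahdavian and Johansson [8] prove $O(1/N)$ bounds for the heavy-ball method, which has one memory term with prescribed coefficients.

Put $\mu^*=1-1/\sqrt2\approx0.293$. For convex $f$ with a minimizer and $\delta$ in the range of [11], we show that memory costs at most a factor $O(m^{\mu^*})$ (Theorem 3.3). The proof uses an intermediate inequality of [11] that contains more information than the angle bound. We then show that, for suitable admissible parameters, the cost is at least a fixed positive power of $m$ with equal weights (Theorem 5.2). With arbitrary weights it is at least of order $m^\mu$ for every $\mu<\mu^*$ (Theorem 5.3).

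Section 2 contains preliminary estimates for general directions. Section 3 proves the upper bound. Section 4 constructs convex functions with slow paths, and Section 5 shows that the method can follow these paths.

## §2. General iterative method on convex functions

**Assumption 2.1.**

(A1) *The function $f$ is convex, has an $L$-Lipschitz gradient on $\mathbf R^n$, and has a minimizer $x^*$.*

(A2) *The eigenvalues of all $Q_k$ lie in $[\nu_{\min},\nu_{\max}]$, and $0<\delta\le\nu_{\min}/L$.*

Put $D_0=\|x_0-x^*\|$ and $\sigma=\delta L/\nu_{\max}\in(0,1]$. In the proofs we translate and divide by $L$, so that $L=1$, $x^*=0$ and $f(x^*)=0$. Write $f_k=f(x_k)$. The method stops if $g_k=0$, so we only discuss steps with $g_k\neq0$.

Let $d_k$ be a descent direction, let $u_k=d_k/\|d_k\|$, and let $\theta_k$ be the angle between $u_k$ and $-g_k$. Then (1.1) reads
$$x_{k+1}=x_k+h_ku_k,\qquad h_k=t_k\|g_k\|\cos\theta_k,\qquad \sigma\le t_k\le1.$$
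We use the inequality [13, Theorem 2.1.5]
$$f(x)\ge f(y)+g(y)^T(x-y)+\tfrac12\|g(x)-g(y)\|^2.\tag{2.1}$$
It implies that $x\mapsto x-g(x)$ is nonexpansive. As in smooth convex interpolation [15], set
$$z_k=x_k-g_k,\qquad \varphi_k=f_k-\tfrac12\|g_k\|^2,\qquad \zeta_k=z_{k+1}-z_k.$$
Then (2.1) gives
$$\|\zeta_k\|\le h_k,\qquad \varphi_k\le g_k^Tz_k,\qquad g_k^T\zeta_k\le\varphi_{k+1}-\varphi_k.\tag{2.2}$$
With $x=x_k$ and $y=x_{k+1}$, it also gives
$$f_k-f_{k+1}\ge\frac{h_k^2}{t_k}-\frac{h_k^2-\|\zeta_k\|^2}{2}\ge\frac{h_k^2+\|\zeta_k\|^2}{2t_k}.\tag{2.3}$$

The following estimate is the starting point for Section 3. Its proof balances a decreasing error against a growing norm, as DeVore and Temlyakov [6] do for greedy algorithms.

**Lemma 2.2.** *Suppose that Assumption 2.1 holds, $0<c<1$, and $\cos\theta_k\ge c$ for all $k$. Then*
$$f(x_k)-f(x^*)\le\frac{3LD_0^2}{2c(1-c)}\,\big(\sigma(k+1)\big)^{-c}.$$

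*Proof.* Define $T_k=2+\sum_{j<k}t_j$ and
$$F_k=\frac{f_k-c\varphi_k}{1-c}=\varphi_k+\frac{\|g_k\|^2}{2(1-c)}\ge f_k,\qquad V_k=T_kF_k+\tfrac12\|z_k\|^2 .$$
Write $t=t_k$ and $T=T_{k+1}$. Expanding $\|\zeta_k+ctg_k-(1-c)tz_k/T\|^2\ge0$ gives
$$z_k^T\zeta_k+ct\,g_k^Tz_k\le\frac{T}{1-c}\left(\frac{\|\zeta_k\|^2+c^2t^2\|g_k\|^2}{2t}+c\,g_k^T\zeta_k\right)+\frac{(1-c)t}{2T}\|z_k\|^2 .$$
Since $ct\|g_k\|\le h_k$, (2.2) and (2.3) bound the first term on the right by $T(F_k-F_{k+1})$. Using $g_k^Tz_k\ge\varphi_k$, we obtain
$$\begin{aligned}V_{k+1}&\le\Big(1+\frac{(1-c)t}{T_k}\Big)V_k+\frac{ct\|g_k\|^2}{2(1-c)}+\frac{\|\zeta_k\|^2}2\\&\le\Big(1+\frac{(1-c)t}{T_k}\Big)V_k+\frac{f_k-f_{k+1}}{c(1-c)}.\end{aligned}$$
Because $t_j\le1$, we have $\sum_{j<k}t_j/T_j\le\log(T_k-1)$. Hence
$$V_k\le T_k^{1-c}\Big(V_0+\frac{f_0}{c(1-c)}\Big).$$
The last factor is at most $3D_0^2/(2c(1-c))$, since $f_0\le D_0^2/2$ and $\|g_0\|,\|z_0\|\le D_0$. Finally, $f_k\le V_k/T_k$ and $T_k\ge\sigma(k+1)$. □

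## §3. The memory gradient method on convex functions

By (1.2) and (1.3), $u_k$ is a positive multiple of $-g_k+\sum_ib_{ki}u_{k-i}$, where
$$b_{ki}\ge0,\qquad b_{ki}\big(\|g_k\|+g_k^Tu_{k-i}\big)\le\omega_{ki}\|g_k\|^2,\tag{3.1}$$
and $b_{ki}=0$ if $\omega_{ki}=0$. We call any direction of this form *admissible*.

For equal weights, the next lemma is contained in the proof of [11, Theorem 3.2]; see inequality (3.6) there.

**Lemma 3.1.** *An admissible direction satisfies $\cos\theta_k\ge1/\sqrt2$. Moreover, $u_k$ is a positive multiple of $-g_k$ plus a nonnegative combination of $u_{k-1},\dots,u_{k-m_k}$ whose coefficients sum to at most $\cos\theta_k$.*

*Proof.* Let $d=-g_k+\sum_ib_{ki}u_{k-i}$ and $b=\sum_ib_{ki}$. The case $b=0$ is clear. Otherwise, summing (3.1) gives $b\|g_k\|\le-g_k^Td$, that is, $b\le\|d\|\cos\theta_k$. The component of $d$ orthogonal to $g_k$ has norm $\|d\|\sin\theta_k\le b$. □

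We now bound the outward components $w_k=\max\{0,u_k^T(x_k-x^*)\}$. Fix $N\ge1$, and put
$$D=\max_{k\le N}\|x_k-x^*\|,\qquad I_j=\{k<N:\ jm\le k<(j+1)m\},\qquad l_j=\sum_{k\in I_j}h_k .$$

**Lemma 3.2.** *Under Assumption 2.1, admissible directions satisfy*
$$\sum_{k<N}h_kw_k\le(4D^2)^{1/3}\sum_{j\ge0}l_j^{4/3}.$$

*Proof.* Convexity gives $g_k^Tx_k\ge0$, and hence $w_k\le D\sin\theta_k$. If $w_k>0$, the same fact and Lemma 3.1 give an index $k'$ with $k-m_k\le k'<k$ and
$$w_k\le\cos\theta_k\;u_{k'}^Tx_k\le\cos\theta_k\,(w_{k'}+h_{k'}+\dots+h_{k-1}).$$
Since $1/\cos\theta_k\ge1+\frac12\sin^2\theta_k$, it follows that
$$w_k+\frac{w_k^3}{2D^2}\le w_{k'}+h_{k'}+\dots+h_{k-1}.\tag{3.2}$$

For each nonempty block let $a_j=\max_{k\in I_j}w_k$, and set $a_{-1}=l_{-1}=0$. Start at an index attaining $a_j$. Apply (3.2) repeatedly until the index lies in $I_{j-1}$ or has $w=0$. Keeping only the first cubic term gives
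$$a_j+\frac{a_j^3}{2D^2}\le a_{j-1}+l_{j-1}+l_j .$$
Multiply by $a_j$ and sum over $j$. Since $\sum a_ja_{j-1}\le\sum a_j^2$, Hölder's inequality yields
$$\|a\|_4^4\le4D^2\|a\|_4\|l\|_{4/3}.$$
The lemma follows from $\sum h_kw_k\le\|a\|_4\|l\|_{4/3}$. □

**Theorem 3.3.** *Suppose that Assumption 2.1 holds, and let $\{x_k\}$ be generated by (1.1)–(1.3) with any weights. There is an absolute constant $C$ such that, for all $N\ge1$,*
$$\|x_N-x^*\|^2\le\frac C\sigma\min\{m,N\}^{\mu^*}D_0^2,\qquad f(x_N)-f(x^*)\le\frac C{\sigma^2}\,\frac{\min\{m,N\}^{\mu^*}}{N}\,LD_0^2 .$$
*Furthermore, $\{x_k\}$ converges to a minimizer.*

*Proof.* Let $c=1/\sqrt2$ and $P=16D_0^2/\sigma$. Lemmas 2.2 and 3.1, together with (2.3), give
$$\sum_{i\ge k}h_i^2\le2f_k\le P(k+1)^{-c}.\tag{3.3}$$
Split $I_0$ into the ranges $2^r\le k+1<2^{r+1}$. By the Cauchy–Schwarz inequality,
$$l_0\le\sum_{2^r\le m}\big(P2^{r(1-c)}\big)^{1/2}\le C(Pm^{1-c})^{1/2}.$$
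For $B=1,2,4,\dots$, (3.3) gives $\sum_{B\le j<2B}l_j^2\le mP(Bm)^{-c}$. Therefore
$$\sum_{B\le j<2B}l_j^{4/3}\le B^{(1-2c)/3}(Pm^{1-c})^{2/3}.$$
These bounds are summable because $c>1/2$. Thus, uniformly in $N$,
$$S:=\sum_jl_j^{4/3}\le C(Pm^{1-c})^{2/3}.$$

Next,
$$\|x_{k+1}\|^2\le\|x_k\|^2+2h_kw_k+h_k^2,\tag{3.4}$$
and $\sum h_k^2\le2f_0\le D_0^2$. Lemma 3.2 gives $D^2\le2D_0^2+2(4D^2)^{1/3}S$. Hence
$$D^2\le\max\{4D_0^2,\,16S^{3/2}\}\le C\sigma^{-1}m^{\mu^*}D_0^2 .$$
By (2.3) and $f_k\le\|g_k\|D$, we have $f_k-f_{k+1}\ge\sigma f_k^2/(4D^2)$. Summing the resulting inequalities for $1/f_k$ gives $f_N\le4D^2/(\sigma N)$. The first $N$ steps do not change if $m$ is replaced by $\min\{m,N\}$, so both estimates follow.

The sequence is bounded and $f_k\to0$, so some minimizer is a cluster point. Take this minimizer as $x^*$. The last two terms in (3.4) are summable, so $\|x_k-x^*\|$ converges, and its limit is zero. This last step is the usual quasi-Fejér argument [2]. □

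## §4. Construction of slow paths

From now on $L=1$, $Q_k=I$ and $\delta\in(0,1]$. A *path* is a finite sequence
$$x_{k+1}=x_k-\delta(g_k^Tu_k)u_k$$
with unit descent directions $u_k$. By (2.3), $f$ decreases along a path. A *gradient step* has $u_k=-g_k/\|g_k\|$. Admissibility of the other directions is checked in Section 5.

Let $\phi$ be the maximum of finitely many affine functions, called *pieces*. We use its Moreau envelope [10]
$$f(x)=\min_z\{\phi(z)+\tfrac12\|x-z\|^2\}.$$
This function is convex, has a 1-Lipschitz gradient, and has the same minimizers and minimum as $\phi$.

By a *slope* we mean a negative gradient. The slope of $f$ at $x$ is $p$ if and only if $p$ is a convex combination of the slopes of the pieces that are maximal at $z=x+p$. We call $z$ the *shadow* of $x$, and note that $f(x)\ge\phi(z)$. In particular, a path computed with some of the pieces remains valid if no other piece exceeds their maximum at its shadows.

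For two pieces $\ell,\ell'$ with slopes $p\neq p'$, the slope at $x$ is
$$p(\lambda)=(1-\lambda)p+\lambda p',\qquad \lambda=\operatorname{proj}_{[0,1]}\frac{(\ell'-\ell)(x+p)}{\|p-p'\|^2}.\tag{4.1}$$
Suppose that $p'^T(p-p')>0$. A *turn from $p$ to $p'$* chooses the constant term of $\ell'$ so that $\ell'=\ell$ at the current shadow, and then takes gradient steps until $\lambda=1$. Each of these steps has length at least $\delta\|p'\|$. If their directions satisfy $u^T(p-p')\ge\beta>0$, then the turn has length at most
$$\|p-p'\|^2/\beta+\|p\|.\tag{4.2}$$
At its last shadow $\ell'\ge\ell$. A *leg* is a sequence of steps with constant slope and direction.

The first lemma inserts prescribed directions in front of a path.

**Lemma 4.1.** *Let a path start with the slope $p$ of a piece $\ell$ that is maximal at the first shadow $z_0$, and let $x^*$ minimize $\phi$. Suppose that the slopes $p''$ of all other pieces satisfy $\|p''\|\le2\|p\|$ and $p^Tp''\le\varrho\|p\|^2$, where $0\le\varrho<1$. Let $a_0=p/\|p\|,a_1,\dots,a_r$ be unit vectors with $a_{i-1}^Ta_i\ge1/3$. Suppose that*
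$$B\ge\max\Big\{\frac{\|p\|}{1-\varrho},\ \frac{\phi(z_0)-\phi(x^*)}{\|p\|},\ a_i^T(z_0-z)\Big\}$$
*for $1\le i\le r$, where $z$ is any shadow or $x^*$.*

*Then, after adding $r$ pieces, the path can be preceded by gradient steps whose directions include $a_1,\dots,a_r$, and $x^*$ remains a minimizer with the same value. These steps have lengths at least $\delta\|p\|$ and total length at most $C_rB$, where $C_r$ depends only on $r$. The new first slope is $6^r\|p\|a_r$, and every other piece has a slope of at most one third of that norm.*

*Proof.* Let $p'=6\|p\|a_1$. Make a turn from a new piece $\ell'$ with slope $p'$ to $\ell$. Its directions satisfy $u^T(p'-p)\ge\|p\|$. By (4.2), its length is at most $55\|p\|$, and its shadows lie within $62\|p\|$ of the last one. Continue with a leg in direction $a_0$ whose length is between $200B$ and $201B$. Translate this prefix so that it ends at $x_0$.

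For any other old piece $\ell''$ and $t\ge0$,
$$(\ell-\ell'')(z_0-ta_0)\ge t(1-\varrho)\|p\|.$$
This is at least $200\|p\|^2$ at the start of the leg, and $\ell-\ell''$ differs from that value by at most $186\|p\|^2$ on the turn. So the old pieces do not affect the prefix.

Along the leg, $\ell-\ell'$ increases at rate at least $\|p\|$. Hence, at each old shadow $z$ and at $z=x^*$,
$$\ell'(z)\le\phi(z_0)-200B\|p\|+6B\|p\|\le\phi(x^*).$$
So $\ell'$ affects neither the old path nor the minimum. The extended path satisfies the hypotheses for $a_1,\dots,a_r$, with $\varrho=1/3$ and with $B$ multiplied by an absolute constant. Induction completes the proof. □

We next construct a path that spirals away from a minimizer. For $0<\epsilon<1$ put $q=\sqrt{(1-\epsilon)/(1+\epsilon)}$. The vectors $\xi_j=\sqrt\epsilon\,(q^{|s-j|})_{s\in\mathbf Z}$ of $\ell^2(\mathbf Z)$ satisfy
$$\xi_j^T\xi_{j+r}=K(r):=(1+\epsilon|r|)q^{|r|}.$$
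The function $K$ decreases for $r\ge0$. Since $(1-\epsilon)/q=(1+\epsilon)q$,
$$K(r)=(1+\epsilon r)q^r\qquad\text{for all }r\ge-1.\tag{4.3}$$

Let $\hat p_j$ be a unit vector that is a linear combination of $\xi_{j-1},\xi_j,\xi_{j+1}$, with coefficients independent of $j$. For a number $R$, define
$$y_j=R\xi_{j+1}-\xi_j,\qquad H(r)=-\hat p_j^T\xi_{j+r},\qquad\rho_0=H(1)/H(0).$$
We require
$$1<R<\frac1q,\quad H(0)>0,\quad 0<\rho_0<q,\quad 0\le H(-1)<\frac{H(0)}{\rho_0},\quad \hat p_0^T\hat p_1\ge\rho_0.\tag{4.4}$$

**Lemma 4.2.** *Assume (4.4), and fix $\rho<\rho_0$ sufficiently close to $\rho_0$. There are constants $C,\eta,A_0>0$, which like $\rho$ do not depend on $\delta$, with the following property. For all $A\ge A_0$, $J\ge1$ and $N\ge(R/\rho)^J$, there are a function $\phi$ on $E=\operatorname{span}\{\xi_{-1},\dots,\xi_{J+1}\}$ with $\min\phi=\phi(0)=0$ and a path such that:*

(a) *The first shadow is $z_0=A\xi_0$, and $\phi(z_0)\le AH(0)$. The path starts on a piece with slope $\hat p_0$, and the other pieces have slopes of norm at most $\rho$.*

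(b) *The path consists of legs $0,\dots,J$, separated by at most $C/\delta$ gradient steps each and followed by at least $N$ gradient steps. Leg $j$ has slope $p_j=\rho^j\hat p_j$ and direction $y_j$. Its length divided by $AR^j\|y_j\|$ lies between $1/2$ and $2/(1-R\rho)$.*

(c) *If a unit vector $v\in E$ satisfies $v^T\xi_j\ge0$ for all $j\ge0$, then $v^Tz\ge-C$ at every shadow $z$.*

(d) *At every point of the path, $f\ge\eta R^{2J}/N$.*

*Proof.* Below, $C$ and $c'$ denote positive constants independent of $A,J,N,\delta$ and of small $\eta$. We choose $\eta$ small and then $A_0$ large.

*Step 1: an ideal polygon.* By (4.3), for $r\ge0$,
$$H(r)=H(0)q^r(1-\kappa r),\qquad H(-r)=H(0)q^r(1+\kappa'r),$$
where $\kappa=1-\rho_0/q\in(0,1)$ and $0\le q(1+\kappa')<1/\rho_0$. Bernoulli's inequality gives
$$H(r)<\rho_0^rH(0)\qquad(r\in\mathbf Z\setminus\{0,1\}).\tag{4.5}$$
Define
$$\chi=\frac{RH(0)(\rho_0-\rho)}{1-R\rho},\qquad X_j=AR^j\xi_j,\qquad\bar\ell_j(z)=-p_j^Tz-A\chi(R\rho)^j .$$
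We may assume $\chi<H(0)/2$. Then $\bar\ell_j(X_j)-\bar\ell_i(X_j)=A(R\rho)^iS(j-i)$, where
$$S(r)=(H(0)-\chi)(R\rho)^r+\chi-R^rH(r),\qquad S(0)=S(1)=0.$$
For $r\ge1/\kappa$ we have $S(r)\ge\chi$. For $r<0$ we have $S(r)\ge(H(0)/2-\rho_0^{|r|})(R\rho)^r$, which settles all sufficiently negative $r$. For the finitely many remaining $r\neq0,1$, (4.5) gives $S(r)>0$ when $\rho$ is close to $\rho_0$. Consequently,
$$\bar\ell_j(X_j)-\bar\ell_i(X_j)\ge c'A\rho^{\min\{i,j\}}\qquad(i\ne j-1,j).\tag{4.6}$$
Comparing values at $X_j$ and $X_{j+1}$ shows that both $\bar\ell_j-\bar\ell_{j-1}$ and $\bar\ell_{j+1}-\bar\ell_j$ increase in direction $y_j$.

Prolong the edge $[X_J,X_{J+1}]$ to the point where $\bar\ell_J=0$, namely
$$Z=\frac{AR^{J+1}}{1-R\rho}(\xi_{J+1}-\rho\xi_J).$$
For $r\ge1$ and $\rho$ close to $\rho_0$,
$$H(r+1)-\rho H(r)=H(0)q^r\big(\rho_0-\rho-(q-\rho)\kappa r\big)\le0 .$$
Therefore
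$$\bar\ell_i(Z)\le\bar\ell_i(0)\le-A\chi\rho^i\qquad(0\le i<J).\tag{4.7}$$

Let $G=\eta R^J/N\le\eta\rho^J$. For small $\eta$, the intermediate value theorem gives $X_*\in[X_{J+1},Z]$ with $\bar\ell_J(X_*)=G\|X_*\|$. Put
$$\ell_*(z)=G\,X_*^Tz/\|X_*\|.$$
Since $\bar\ell_J(X_*)\ge0$,
$$A\chi R^J\le-\hat p_J^TX_*\le\|X_*\|\le CAR^J.\tag{4.8}$$

*Step 2: the path.* Start at $x_0=X_0-p_0$. For $j<J$, let the length of leg $j$ be as close as possible to $\|X_{j+1}-X_j\|$, and follow it by a turn to $p_{j+1}$. The direction $y_j$ is a descent direction because $\hat p_j^Ty_j=H(0)(1-R\rho_0)>0$. The turn is possible because $\hat p_j^T\hat p_{j+1}>\rho$. By (4.2), it has length at most $C\rho^j$ and takes at most $C/\delta$ steps.

The rounding errors and turn lengths are summable, so these shadows stay within distance $C$ of the corresponding points of the polygon. The turns determine pieces $\ell_0,\dots,\ell_J$ up to a common constant. Fix it by $\ell_J=\bar\ell_J$. Then $|\ell_j-\bar\ell_j|\le C\rho^j$.

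From the start of leg $J$, use (4.1) for the pieces $\ell_J,\ell_*$. Move in direction $y_J$ while $\lambda=0$. Then take gradient steps until $\lambda=1$, and take $N$ more gradient steps.

By (4.8), the slopes of $\ell_J$ and $\ell_*$ make an angle with cosine at least $c'$. Hence, for small $\eta$, the function $\ell_*-\ell_J$ increases at rate at least $c'\rho^J$ in all the directions just used. It vanishes at $X_*$. Thus leg $J$ ends within $C$ of $X_*$, the passage to $\lambda=1$ has length at most $C$, and afterwards $\lambda$ remains $1$. The last $N$ steps have direction $-X_*$ and total length at most $NG\le\|X_*\|/2$. So all shadows after leg $J$ lie within $C$ of the segment $[X_*,X_*/2]$.

*Step 3: verification.* Let $\phi=\max\{0,\ell_*,\ell_0,\dots,\ell_J\}$. For large $A$ we have $\ell_j(0)<0$ for all $j$, so $\min\phi=\phi(0)=0$.

Passing from ideal points and pieces to the actual ones changes $\bar\ell_j-\bar\ell_i$ by at most $C\rho^{\min\{i,j\}}$. For large $A$, (4.6) and (4.7) therefore exclude the pieces $\ell_i$ with $|i-j|\ge2$ on leg $j$. They also exclude those with $i\ne j,j+1$ on the turn from $p_j$ to $p_{j+1}$. The pieces $\ell_{j\pm1}$ do not exceed $\ell_j$ on leg $j$, by the definition of a turn and the monotonicity noted after (4.6).

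On leg $j<J$ and its following turn, $\ell_j\ge c'A(R\rho)^j\ge|\ell_*|$ for small $\eta$. On leg $J$, the function $\ell_J$ decreases, and $\ell_J\ge\ell_*>0$ at the last shadow with $\lambda=0$. So $\ell_J$ is positive on this leg.

Finally, for $i<J$ we have $\ell_*-\bar\ell_i\ge c'A\rho^i$ at $X_*$ and at $0$, by (4.6) and (4.7). This excludes $\ell_i$ after leg $J$. There we also have
$$\ell_*\ge G(\|X_*\|/2-C)\ge GR^J.$$
The path is thus valid for $\phi$, and (a), (b) and (d) hold.

For (c), (4.3) shows that $q^{-j}v^T\xi_j$ is an affine function of $j\ge J$. It is nonnegative for all such $j$, hence nondecreasing. Since $\rho<q$, this gives $v^TZ\ge0$. All shadows lie within $C$ of the convex hull of $0,X_0,\dots,X_J,Z$, which proves (c). □

## §5. Lower bounds for the memory gradient method

Our paths use zero coefficients and equality in (3.1). The next lemma shows that this does no harm.

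**Lemma 5.1.** *A path with admissible directions is a limit of runs of (1.1)–(1.3) with the same function, starting point and weights, with $\gamma_k=1$, and with strict inequalities in (1.3).*

*Proof.* Let $b_{ki}$ be the coefficients of the path. For $s>0$, run the method with
$$\psi_{ki}=\|d_{k-i}\|\max\Big\{\|g_k\|+g_k^Tu_{k-i}+s,\ \frac{\omega_{ki}\|g_k\|^2}{b_{ki}+s}\Big\},$$
where the gradients and directions are those of the new run. Its coefficients are
$$\min\Big\{\frac{\omega_{ki}\|g_k\|^2}{\|g_k\|+g_k^Tu_{k-i}+s},\ b_{ki}+s\Big\}.$$
By (3.1) and induction on $k$, the coefficients, directions and iterates tend to those of the path as $s\to0$. □

Gradient steps are always admissible. At a step $k\le m$ with slope $p$, suppose that the unit vector $u$ has already been used as a direction $k'\ge1$ times. Then $p+bu$ is admissible for $b\ge0$ if
$$b(\|p\|-p^Tu)\le\omega\|p\|^2.\tag{5.1}$$
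Here $\omega=k'/k$ for equal weights, and $\omega=1$ when the weights may be chosen.

**Theorem 5.2.** *There is an absolute constant $\mu>0$ with the following property. Let $L=1$, $Q_k=I$ and $\delta\in(0,1]$. There is $c_0>0$ such that, for all $m,N\ge1$, some function satisfying (A1) and some run of (1.1)–(1.3) with equal weights satisfy*
$$f(x_N)-f(x^*)\ge c_0\,\frac{\min\{m,N\}^\mu}{N}\,D_0^2>0 .\tag{5.2}$$
*The dimension is $O(1+\log m)$.*

*Proof.* We may assume $m\le N$. For bounded $m$, use the standard Huber example (cf. [7]). Take gradient steps for $\phi(z)=\max\{0,z/(2N)\}$ from the shadow $z_0=1$. Then $f(x_N)\ge1/(4N)$ and $D_0\le3/2$. So let $m$ be large.

Take $R=1+\epsilon^2/4$, and let $\hat p_j$ be the unit vector along $y_j-\frac12y_{j-1}$. For fixed $r$ we have $K(r)=1-\epsilon^2r^2/2+O(\epsilon^3)$. Hence
$$y_j^T\xi_{j+r}=\epsilon^2(r-\tfrac14)+O(\epsilon^3),\qquad y_j^Ty_{j+r}=\epsilon^2+O(\epsilon^3),$$
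and
$$H(r)=\epsilon(\tfrac54-r)+O(\epsilon^2).$$
Thus $\rho_0=1/5+O(\epsilon)$, and the cosines between $\hat p_j,\hat p_{j+1},y_{j-1},y_j$ are $1-O(\epsilon)$. For small $\epsilon$, (4.4) holds and we may take $4\le R/\rho\le6$.

Let $u=y_{j-1}/\|y_{j-1}\|$. Then $y_j$ is a positive multiple of $p_j+bu$ with $b=(1+O(\epsilon))\|p_j\|$. The left side of (5.1) is therefore $O(\epsilon)\|p_j\|^2$. It suffices to ensure that, throughout leg $j$, the fraction of earlier steps in direction $y_{j-1}$ is at least an absolute positive constant.

Take the path of Lemma 4.2. We have $y_{-1}^T\xi_j=RK(j)-K(j+1)>0$ for $j\ge0$. By (a) and (c), for large $A$ Lemma 4.1 applies with
$$r=1,\qquad a_1=y_{-1}/\|y_{-1}\|,\qquad \varrho=\rho,\qquad B=2A\epsilon.$$
Put $T=A\epsilon/\delta$. The prefix has at most $2C_1T$ steps. Its first piece has the slope of largest norm, so we may prolong it backwards by $\lceil T\rceil$ gradient steps in direction $y_{-1}$.

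By (b), the number of steps in leg $j$ lies between two absolute positive multiples of $T(R/\rho)^j$. Each turn between legs has at most $T$ steps if $A$ is large. The required fraction is therefore bounded below by an absolute constant. Fix $\epsilon$ small enough for (5.1), then fix $\rho$, and then $A$.

Leg $J$ ends within $C'(R/\rho)^J$ steps, where $C'\ge1$ is independent of $J$ and $N$. Choose the largest $J$ with $C'(R/\rho)^J\le m$. All directions are then admissible, and $D_0$ is bounded independently of $m$ and $N$. Part (d) and Lemma 5.1 give (5.2) with
$$\mu=\frac{2\log R}{\log(R/\rho)}>0.\tag{5.3}$$
This number does not depend on $\delta$. □

To reach the exponent $\mu^*$, every leg must be deflected by $45^\circ$. For this we store $O(\log m)$ suitable directions in advance. Storing them by Lemma 4.1 would multiply $D_0$ by a power of $m$. The next proof stores them at the cost of a power of $\log m$.

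**Theorem 5.3.** *If arbitrary weights are allowed, the conclusion of Theorem 5.2 holds for every $\mu<\mu^*$, with constants depending on $\mu$ and $\delta$.*

*Proof.* Again we may assume that $m\le N$ and that $m$ is large.

*Step 1: the spiral.* Define the unit vector $\tau_j\perp\xi_j$ by $\xi_{j+1}=\sqrt{1-\epsilon^2}\,\xi_j+\epsilon\tau_j$. By (4.3), for $r\ge0$,
$$\tau_j^T\xi_{j+r}=\epsilon rq^{r-1},\qquad\tau_j^T\xi_{j-r}=-\epsilon rq^{r+1},\qquad\tau_j^T\tau_{j+1}=2q-\sqrt{1-\epsilon^2}.\tag{5.4}$$
With $\vartheta=\pi/8$, put
$$\hat p_j=\cos\vartheta\,\tau_j-\sin\vartheta\,\xi_j,\qquad v_j=\sin\vartheta\,\tau_j+\cos\vartheta\,\xi_j,\qquad R=\frac1{\sqrt{1-\epsilon^2}-\epsilon\tan\vartheta}.$$
Then $H(0)=\sin\vartheta$, and
$$\rho_0=\sqrt{1-\epsilon^2}-\epsilon\cot\vartheta,\qquad\frac{H(-1)}{H(0)}=\sqrt{1-\epsilon^2}+\epsilon q^2\cot\vartheta.$$
Also $\hat p_0^T\hat p_1=1-2\epsilon\cos^2\vartheta+O(\epsilon^2)$ and $q=1-\epsilon+O(\epsilon^2)$. Since $\tan\vartheta<1$ and $\cot\vartheta>2$, (4.4) holds for small $\epsilon$.

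As $\rho\to\rho_0$ and then $\epsilon\to0$, the ratio in (5.3) tends to
$$\frac{2\tan\vartheta}{\tan\vartheta+\cot\vartheta}=2\sin^2\vartheta=\mu^*.$$
Fix $\epsilon$ and $\rho$ so that this ratio is some $\mu'>\mu$, and fix $A=A_0$. In the rest of the proof, constants may depend on these choices and on $\delta$, but not on $J$ or $N$.

The vector $y_j$ is a positive multiple of $\hat p_j+v_j$, and $v_j\perp\hat p_j$. By (5.1), leg $j$ is admissible if $v_j$ is in the memory. Moreover, (5.4) gives $\tau_j^T\xi_i\ge-K(i-j)$, and so $v_j^T\xi_i\ge0$ for all $i$. Hence Lemma 4.2(c) applies to $v_0,\dots,v_J$. It also applies to $\tau_0$.

Enlarge $E$ by two orthonormal vectors $e,e'\perp E$, keeping $\phi$ constant in these directions. Apply Lemma 4.1 with
$$r=2,\qquad a_2=(e+e')/\sqrt2,\qquad a_1=(\tau_0+a_2)/\sqrt2,\qquad B=O(1).$$
Rescale points and slopes by a common constant so that the first piece $P_0$ has slope $e+e'$. Call the result the *old path*, and let $z_0$ be its first shadow. We have $\|z_0\|,\phi(z_0)\le C$. At every old shadow,
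$$|e^Tz|\le C,\qquad|e'^Tz|\le C,\qquad v_j^Tz\ge-C\quad(0\le j\le J).\tag{5.5}$$
The old pieces other than $P_0$ have slopes of norm less than $1/2$.

*Step 2: storing one direction.* Assume for now that the memory contains
$$-e,\qquad e_1=(3e+4e')/5,\qquad e_2=(e-e')/\sqrt2.$$
Let $v\in E$ be a unit vector. Consider pieces $P$ and $W$ with slopes $s(e+e')$ and $s(e+\frac43v)$, where $1\le s\le2$. The gradient of $W-P$ is $s(e'-\frac43v)$. By (4.1), the current slope is
$$p=s\big(e+(1-\lambda)e'+\tfrac43\lambda v\big).$$
A *detour* starts with $W-P=-20$ at the shadow and has three phases.

1. Use $d=p+4(p^Te_1)e_1$ until $\lambda=1$. This satisfies (5.1), because $4t(\|p\|-t)\le\|p\|^2$ for all $t$. It increases $W-P$, since
$$d^T(e'-\tfrac43v)\ge s\big(\tfrac{48}{25}-\tfrac{16}9\big)>0.$$
2. Take one step in direction $p+s(-e)=\frac43sv$. Here (5.1) reads $\frac83\le\frac{25}9$. Now $v$ is in the memory.
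3. Use $d=p+\|p\|v$ until $W-P\le-20$ at the shadow. This satisfies (5.1), because $p^Tv\ge0$. It decreases $W-P$, since $d^T(e'-\frac43v)\le-s/3$.

The step lengths are bounded above and below by positive constants, and so are the norms of these directions. Thus a detour has $O(1)$ steps and length $O(1)$. On the piece $P$, the direction $e$ is also admissible, because $p+\|p\|e_2=2se$ and $p\perp e_2$.

*Step 3: storing all directions.* Put $M=J+1$ and $s_j=1+j/M$. Let $\Lambda=C_*M^2$, where $C_*$ is a large constant. For $1\le j\le M$, let $P_j,W_j$ be pieces as in Step 2 with $s=s_j$ and $v=v_{j-1}$. For $j=M,M-1,\dots,1$, perform in order:

- a detour for $P_j,W_j$;
- a leg in direction $e$, of length between $\Lambda$ and $\Lambda+2$;
- a turn from $P_j$ to $P_{j-1}$;
- another such leg.

Translate this *loading path* so that it ends at the start of the old path. Add a common constant to its pieces so that its last piece is the old $P_0$. We check that the concatenation is valid.

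The differences $P_{j-1}-P_j$ have gradient $(e+e')/M$. So $\bar P=\max_jP_j$ is a convex function of $(e+e')^Tz$, with its breakpoints at the turns. Each detour stays at distance at least $\Lambda-O(1)$ from these breakpoints in that coordinate. Hence the intended pieces are maximal among the $P_j$.

The function $W_j-P_j$ is constant on legs and is $O(M)$ on the whole loading path. By (4.2), a turn moves the shadow by at most $4\sqrt2$, so it changes $W_j-P_j$ by less than $20$. Thus $W_j\le P_j$ on the stretches that join detour $j$ to its neighbouring detours or to $z_0$. At all other loading shadows outside detour $j$,
$$\bar P-P_j\ge(\Lambda-O(1))/M.$$
Therefore $W_j\le\bar P$ there if $C_*$ is large.

Every loading shadow has the form $z_0-te+w$. On the last leg $t\ge0$ and $w=0$. Elsewhere $t\ge\Lambda$ and $\|w\|=O(M)$. Since the other old pieces have slopes of norm less than $1/2$, they do not exceed $P_0$ at these shadows.

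Conversely, every new piece is at most $\phi(z_0)-\Lambda/M+O(M)$ at $z_0$. By (5.5), for large $C_*$ it is negative at all old shadows and at $0$. So the old path and the minimum are unchanged.

*Step 4: the start.* The loading path has $O(M^3)$ steps and length $O(M^3)$. Apply Lemma 4.1 once more, with $p=2(e+e')$, $\varrho=1-1/(2M)$ and $B=O(M^3)$. Take as $a_1,\dots,a_7$ the vectors
$$e,\quad e_2,\quad e,\quad e_1,\quad e',\quad(e'-e)/\sqrt2,\quad-e .$$
This supplies the three directions assumed in Step 2. The full path has $D_0=O(M^3)$, and leg $J$ of the spiral ends within $C'(R/\rho)^J$ steps for a constant $C'\ge1$.

Choose the largest $J$ with $C'(R/\rho)^J\le m$. No stored direction is forgotten before it is needed, so all directions are admissible. Since $M=O(\log m)$, Lemma 4.2(d) gives
$$\frac{f(x_N)-f(x^*)}{D_0^2}\ge\frac{c'\,m^{\mu'}}{N(\log m)^6}.$$
As $\mu'>\mu$, Lemma 5.1 completes the proof. □

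## §6. Conclusion

Under Assumption 2.1, every fixed memory length preserves the dimension-free $O(LD_0^2/N)$ guarantee of steepest descent. With arbitrary weights, $Q_k=LI$ and fixed $\delta\in(0,1]$, the worst-case error is
$$\min\{m,N\}^{1-1/\sqrt2+o(1)}\,LD_0^2/N\qquad\text{as }\min\{m,N\}\to\infty.$$
With the equal weights of Narushima and Yabe, the loss is also polynomial, so unlimited memory can destroy the dimension-free $O(1/N)$ bound. We have not determined the exact exponent in that case. Our lower bounds choose $\psi_{ki}$ adversarially within (1.3), and particular rules for these parameters may do better.
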